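# DBRP: Exact Density-Based Clustering with O(d log(1/ρ)) Region Queries of Radius (1+ρ)Eps per Skeletal Point

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density-based cluster is covered by the neighborhoods of its skeletal points, so one would like to find it with about as many region queries as it has skeletal points. DBRS can miss this target by a factor exponential in the dimension $d$. We give a randomized method, DBRP, that works in any norm on $\mathbb R^d$. For $0<\rho\le 1/2$, it retrieves a dataset with $s$ skeletal points and $\nu$ noise points, and hence clusters it exactly, using $O(sd\log(1/\rho)+\nu)$ database operations in expectation. An operation is either a request for one unretrieved point or a region query of radius $(1+\rho)Eps$ with an arbitrary center. Computation between operations is not charged and may be exponential. With radius exactly $Eps$, the bound is $O(sd\log(2d/\gamma)+\nu)$ for all but a fraction $\gamma$ of the values of $Eps$. The first bound is optimal for the maximum norm when $\rho\le 1/16$ and $d\log(1/\rho)\le 2^{d/2}$. For the Euclidean norm and $\rho=1/d$, it is optimal up to a factor $O(\log^2 d)$. The method rests on a theorem about arbitrary set systems: unweighted online set cover with $m$ sets has randomized competitive ratio $O(\log m)$, whatever the number of elements, if buying a set reveals all input elements in it.

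## 1. Introduction

A ***region query*** asks a spatial database for all points within a given distance of a given location. The ***skeletal points*** of a cluster are a smallest set of core points whose neighborhoods cover it. Wang and Hamilton [1] introduced skeletal points to explain why DBSCAN [2], which makes one region query per point, does more work than necessary. Their method, DBRS, queries only points that are still unclassified. They present it as a heuristic for approaching the size of the skeleton, and they measure its cost in region queries.

We ask how closely any method can approach that size when it must discover the data through its queries. Three features of the problem stand in the way.

First, a bound in terms of the skeleton must not depend on the number of points. Dense clusters are the ones on which savings are wanted, and they may contain arbitrarily many points.

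Secondly, densities vary. If successive parts of a dataset are much sparser than the preceding ones, then uniform selection visits the parts in a prescribed order. Random selection can therefore be as unhelpful as selection by an adversary.

Thirdly, an unclassified point can be a poor center. In high dimensions, DBRS may make exponentially many queries on a cluster with one skeletal point.

Our method is called ***Density-Based clustering with Random Probing (DBRP)***. It keeps a probability distribution over candidate covers of the data. When new points appear, it draws a candidate and queries those regions of the candidate that contain a new point. It then probes a random sample of all the regions containing new points. On average, either the next candidate exhausts most of these regions, or the distribution moves substantially toward a good cover.

The main result, Theorem 1, involves no geometry. Suppose that each permitted query region intersects at most $\Delta$ regions, and that $s$ regions contain all but $\nu$ of the points. Then DBRP retrieves the dataset with at most
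$$105\,\bigl(s(1+\ln\Delta)+\nu\bigr)+1$$
operations in expectation, even if an adversary selects the unretrieved points. For balls of radius $(1+\rho)Eps$, this gives $O(d\log(1/\rho))$ operations per skeletal point and $O(1)$ per noise point.

These results concern access to the database, not running time. Query centers need not be data points. A query radius of exactly $Eps$ is handled for most values of $Eps$, and for every value when the data lie on a known lattice.

Section 2 reviews earlier work, and Section 3 defines the model and the algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 states what remains open.

## 2. Related Work

### 2.1 Covering by Balls

Covering an arriving sequence of points by balls of fixed radius was studied by Charikar et al. [3]. Dumitrescu, Ghosh and Tóth [4] analyzed the rule that centers a ball at each uncovered point, which is essentially the rule of DBRS. In Euclidean space it uses $O(1.321^d)$ balls for each ball of an optimal cover. For the maximum norm, Dumitrescu and Tóth [5] proved a deterministic lower bound of $2^d$. Our construction in Section 5.2 resembles theirs in narrowing down a hidden cube step by step.

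A relative tolerance $\rho$ in the radius is familiar from approximate DBSCAN [6]. Here the tolerance applies only to the queries, and the clusters are exact. Sheng et al. [7] studied the retrieval of a hidden database through a different interface, which limits the number of answers instead of the radius.

### 2.2 Online and Covert Set Cover

For online set cover with $m$ sets and $n$ elements, Alon et al. [8] obtained competitive ratio $O(\log m\log n)$. Levin [9] showed that this is optimal up to doubly logarithmic factors, even with randomization and unlimited computation. For elements arriving in random order, Gupta, Kehne and Levin [10] obtained $O(\log mn)$. Neither model allows a ratio of $O(\log m)$: Doron-Arad and Naor [11] proved lower bounds of $\Omega(\sqrt m)$ for adversarial order and $\Omega(m^{1/3})$ for random order. In the covert set cover problem of Sen and Muralidhara [12], the incidences must themselves be queried, and the overhead is the square of the logarithm of the instance size.

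Applied to our problem, these bounds either grow with the number of points or, after discretization, multiply two factors of order $d\log(1/\rho)$. A region query, however, gives information that an online purchase does not: it shows every data point in the region. Theorem 1 shows that this information removes the dependence on $n$.

### 2.3 Sources of the Techniques

The alternative between learning and covering comes from [10], as does the idea of drawing a random cover consistent with the data. Weight doubling and multiplicative penalties for errors come from [13, 14]. Weights that dominate posterior probabilities are used for fractional covering in [15]. The proof of Lemma 2 uses the sequential exposure of [16], and the lemma is related to bounds for stable compression [17]. Lemma 3 uses a change of measure of the kind found in PAC-Bayesian analysis [18].

Two ingredients are added here. One is a score that penalizes regions of high weight, so that a single potential pays for both learning and weight increases. The other is the rule that confines each round to regions containing newly found points.

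## 3. Density-Based Clustering with Random Probing

### 3.1 Basic Concepts

A dataset $D$ is a finite collection of points, each with a location and a non-spatial label. Several points may share a location. The first definition is adapted from [1].

**Definition 1** The ***matching neighborhood*** of a point consists of the points within distance $Eps$ that have the same label. A point is a ***core point*** if its matching neighborhood has at least $MinPts$ members and makes up at least a fraction $MinPur$ of its whole neighborhood. A point in no matching neighborhood of a core point is ***noise***. The ***skeletal points*** are a smallest set of core points whose matching neighborhoods contain all points other than noise.

**Definition 2** There are two ***operations***. *Query*$(S)$ returns all points of $D$ in the region $S$. *Select* returns a point that no operation has yet returned, or reports that none exists. A returned point is ***retrieved***, and its location and label become known. A method is ***complete*** if it always stops with every point retrieved.

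The dataset is fixed before the method makes its random choices. In the upper bounds, the answer to *Select* may depend on $D$ and on everything that has already happened. A complete method can compute the exact clusters of [1] or [2] without further operations.

**Definition 3** A family of regions has ***overlap*** at most $\Delta$ if each region intersects at most $\Delta$ regions, itself included.

Fix such a family, known to the method. Each point lies in at most $\Delta$ regions, so the family $\mathcal F$ of regions containing a point of $D$ is finite. Each region has a weight $w(S)$, initially $1/\Delta$. We write $w(A)=\sum_{S\in A}w(S)$.

**Definition 4** A ***candidate*** is a subfamily $H\subseteq\mathcal F$. Let $\mathrm{miss}(H)$ be the number of retrieved points lying in no region of $H$. The ***score*** of $H$ is
$$\mathrm{score}(H)=2^{-\mathrm{miss}(H)}\prod_{S\in H}\frac{1}{\Delta^2w(S)}.$$
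Put $Z=\sum_H\mathrm{score}(H)$ and $\pi(H)=\mathrm{score}(H)/Z$. Let $\mu(S)$ be the probability under $\pi$ that $S\in H$.

### 3.2 DBRP Algorithm

The algorithm is given in Figure 1. The quantities $Z$, $\pi$ and $\mu$ always refer to the current weights and the points retrieved so far.

```
Algorithm DBRP(regions, Δ)
1   Fresh = Empty;  w(S) = 1/Δ for every region S;
2   repeat
3     { if (Fresh is Empty)
4         { x = Select();
5           if (no point remains) return the clusters of the retrieved points;
6           Fresh = {x}; }
7       while (some region S has μ(S) > w(S))  w(S) = 2 w(S);   /* balance */
8       A = the regions that contain a point of Fresh;
9       draw H from π and query every region in H ∩ A;          /* cover */
10      query each S in A independently
             with probability 1 − exp(−4 w(S));                 /* probe */
11      Fresh = the points retrieved for the first time in line 10; }
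```

Figure 1. DBRP Algorithm

The algorithm does not need to know $\mathcal F$. A region of $\mathcal F$ with no retrieved point belongs to $H$ independently of all others, with probability $1/(\Delta+1)$. Its weight is therefore not doubled, and it is not in $A$. So lines 7 and 9 can be carried out using only the finitely many regions that contain retrieved points.

A weight is doubled only when it is less than 1. Thus all weights stay below 2, and line 7 terminates. Call one execution of lines 7–11 a ***round***. Each round starts with a nonempty set *Fresh*, and these sets are disjoint. Hence there are at most $|D|$ rounds, and DBRP is complete.

## 4. Theoretical Analysis of DBRP

In Sections 4.1 and 4.2, suppose that a family $H^*$ of at most $s$ regions contains all but at most $\nu$ points of $D$. We may assume $H^*\subseteq\mathcal F$. Put
$$B=s(1+\ln\Delta)+\nu.$$

### 4.1 Analysis from the Viewpoint of Scores

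**Lemma 1** No score ever increases. Over the whole run, $\ln Z$ decreases by at most $2B$. At all times, $w(\mathcal F)\le 5B$.

**Proof:** Weights and the set of retrieved points only grow, which proves the first claim.

Every region of $\mathcal F$ either intersects a region of $H^*$ or contains a point missed by $H^*$. So $|\mathcal F|\le\Delta(s+\nu)$, and initially
$$Z=(1+1/\Delta)^{|\mathcal F|}\le e^{s+\nu}.$$
At all times, $Z\ge\mathrm{score}(H^*)\ge 2^{-\nu}(2\Delta^2)^{-s}$. The decrease of $\ln Z$ is therefore at most $(1+\ln2)(s+\nu)+2s\ln\Delta\le 2B$.

Doubling a weight $w(S)$ halves the score of every candidate containing $S$. This multiplies $Z$ by $1-\mu(S)/2\le e^{-w(S)/2}$, and it adds $w(S)$ to the total weight. So all doublings together add at most $4B$. The initial total is $|\mathcal F|/\Delta\le B$. ♦

### 4.2 Analysis from the Viewpoint of Probes

**Lemma 2** Let $A$ be a finite family of regions, each probed independently with probability $1-e^{-4w(S)}$. Fix a finite list of sets of points, called ***pieces***. A piece is ***touched*** if it intersects a probed region. Let $y$ be the number of touched pieces, and let $g$ be the total weight of the regions of $A$ that intersect an untouched piece. Then
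$$E\bigl[2^{-y}e^{2g}\bigr]\le 1.$$

**Proof:** We reveal the random choices gradually, taking the pieces in order. Skip a piece if it intersects a region already revealed to be probed. Otherwise, inspect the uninspected regions of $A$ that intersect it, one at a time, until one turns out to be probed or none remains.

Keep a product, initially 1. On inspecting $S$, multiply it by $1/2$ if $S$ is probed and by $e^{2w(S)}$ if not. With $u=e^{-2w(S)}$, the conditional expectation of this factor is
$$\frac{1-u^2}{2}+u=1-\frac{(1-u)^2}{2}\le 1.$$
Hence the final product has expectation at most 1.

Each touched piece contributes at most one factor $1/2$, and an untouched piece contributes none. Every region that intersects an untouched piece is eventually inspected and found not to be probed. So the final product is at least $2^{-y}e^{2g}$. ♦

In round $t$, let $A_t$ and $H_t$ be the families chosen in lines 8 and 9, and let $w_t$ be the weights after line 7. Let $Z_t$ and $Z_t^+$ be the values of $Z$ just before and just after line 9. Let $U_t$ be the set of points still unretrieved after line 9. Define
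$$a_t=|H_t\cap A_t|,\qquad b_t=w_t\bigl(\{S\in A_t: S\cap U_{t+1}\ne\emptyset\}\bigr).$$
Thus $b_t$ is the weight of the part of $A_t$ that the next cover step fails to exhaust. If $t$ is the last round, put $U_{t+1}=\emptyset$ and $a_{t+1}=0$, and let $Z_{t+1}$ be the final value of $Z$.

**Lemma 3** Conditionally on the history up to the start of line 10 in round $t$,
$$2E[b_t]\le E\bigl[\ln(Z_t^+/Z_{t+1})\bigr]+(\ln 2)\,E[a_{t+1}].$$

**Proof:** Let $\pi^+$ be the distribution on candidates at the start of line 10. For each candidate $H$, form two kinds of pieces:

- the set $S\cap U_t$, for each $S\in H$;
- the singleton $\{x\}$, for each $x\in U_t$ lying in no region of $H$.

These pieces cover $U_t$, and they are determined before the probes. Let $y_1(H)$ and $y_2(H)$ count the touched pieces of the two kinds, and let $g(H)$ be as in Lemma 2.

Suppose there is a round $t+1$. Each touched singleton is a newly retrieved point missed by $H$. So, when $H_{t+1}$ is drawn, the score of $H$ is at most $2^{-y_2(H)}\pi^+(H)Z_t^+$. An intervening *Select* or doubling can only lower it.

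If the piece $S\cap U_t$ is touched, then $S$ contains a point of the new set *Fresh*, so $S\in A_{t+1}$. Consequently, if $H_{t+1}=H$, then $a_{t+1}\ge y_1(H)$, and all touched pieces are entirely retrieved by the end of the cover step. In that case $U_{t+1}$ lies in the union of the untouched pieces, so $b_t\le g(H)$.

Put
$$Y=\frac{Z_{t+1}}{Z_t^+}\,2^{-a_{t+1}}e^{2b_t}.$$
By the last two paragraphs, the average of $Y$ over the draw of $H_{t+1}$ is at most
$$\sum_H\pi^+(H)\,2^{-y_1(H)-y_2(H)}e^{2g(H)}.\tag{1}$$
If $t$ is the last round, then no piece was touched and $Y=1$, so (1) is again an upper bound.

By Lemma 2, the expectation of (1) over the probes is at most 1. Jensen's inequality gives $E[\ln Y]\le0$, which is the claim. ♦

**Theorem 1** Let the regions have overlap at most $\Delta$, and suppose that $s$ regions contain all but $\nu$ points of $D$. Without knowing $s$ or $\nu$, DBRP retrieves $D$ with at most $105(s(1+\ln\Delta)+\nu)+1$ operations in expectation.

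**Proof:** Let $M=E\sum_t w_t(A_t)$. This is finite, since the weights and the number of rounds are bounded. After line 7 we have $\mu(S)\le w_t(S)$ for all $S$, so $E\sum_t a_t\le M$. Summing Lemma 3 over the rounds and using Lemma 1 gives
$$E\sum_t b_t\le B+0.35M.\tag{2}$$

The difference $w_t(A_t)-b_t$ is the weight of the regions $S\in A_t$ with $S\cap U_{t+1}=\emptyset$. From round $t+2$ onward, each round starts with *Fresh* contained in $U_{t+1}$, so such a region never again belongs to $A$. Each region therefore contributes to these differences in at most two rounds. By Lemma 1,
$$\sum_t\bigl(w_t(A_t)-b_t\bigr)\le 10B.\tag{3}$$
Together, (2) and (3) give $M\le 11B+0.35M$, so $M\le17B$.

The expected number of queries is at most $M$ in line 9 and at most $4M$ in line 10. It remains to count the calls to *Select*.

Suppose that round $t$ begins with a selected point $x$, and let $Z^-$ be the value of $Z$ before the selection. A candidate drawn in line 9 misses $x$ with probability at least $1-w_t(A_t)$. Forgetting $x$ doubles the scores of those candidates, and undoing line 7 lowers no score. Hence $Z^-\ge(2-w_t(A_t))Z_t$. Since $\log_2(2-v)\ge 1-v$ for $0\le v\le 1$,
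$$1\le w_t(A_t)+\log_2(Z^-/Z_t).$$
This inequality is trivial when $w_t(A_t)>1$. Summing it and using Lemma 1, the expected number of successful selections is at most $M+3B$. One further call reports that no point remains. The total is at most $6M+3B+1\le105B+1$. ♦

For a system of $m$ sets, take $\Delta=m$, treat a purchase as a query, and treat the next uncovered arrival as the answer to *Select*. Buy one extra set to cover each selected element; any further elements it reveals can be supplied as later answers to *Select* at no cost. This gives the $O(\log m)$ ratio stated in the abstract, for any input fixed in advance.

### 4.3 Analysis from the Viewpoint of Skeletal Points

**Theorem 2** Let $\mathbb R^d$ carry any norm, and suppose that $s$ balls of radius $Eps$ contain all but $\nu$ points of $D$. In particular, $s$ and $\nu$ may be the numbers of skeletal points and noise points. With suitable regions, DBRP has the following bounds on its expected number of operations.

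(a) For $0<\rho\le1$, with queries of radius $(1+\rho)Eps$, the bound is
$$105\bigl(sd\ln(25/\rho)+\nu\bigr)+1.$$

(b) For $0<\gamma<1$, with queries of radius exactly $Eps$, the bound is
$$210\bigl(sd\ln(100d/\gamma)+\nu\bigr)+1,$$
unless $Eps$ lies in an exceptional set depending on $D$. On the logarithmic scale, this set occupies at most a fraction $\gamma$ of every interval $[r,2r]$.

(c) Suppose that $D$ and the $s$ centers lie on a known lattice, which has $\Delta$ points within distance $2Eps$ of the origin. With queries of radius exactly $Eps$, the bound is $105(s(1+\ln\Delta)+\nu)+1$ for every $Eps$.

**Proof:** (a) Take a maximal set of locations with mutual distances greater than $\rho Eps$. Use as regions the balls of radius $(1+\rho)Eps$ around these locations. Every ball of radius $Eps$ lies in a region. Intersecting regions have centers within $4Eps$ of each other, so comparing volumes shows that the overlap is at most $(1+8/\rho)^d\le(9/\rho)^d$. Since $1+d\ln(9/\rho)\le d\ln(25/\rho)$, Theorem 1 gives the bound.

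(b) We may assume that $D$ is nonempty. Put $\rho=\gamma/(4d)$ and $L=d\ln(25/\rho)$. Let $\beta(r)$ be the least value of $s'L+\nu'$ such that $s'$ balls of radius $r$ contain all but $\nu'$ points. Applying (a) with $Eps/(1+\rho)$ in place of $Eps$, we retrieve $D$ at expected cost at most $105\beta(Eps/(1+\rho))+1$. So it suffices to bound the set of radii for which $\beta(Eps/(1+\rho))>2\beta(Eps)$.

A ball can be covered by $5^d$ balls of half its radius. Thus $f(u)=\ln\beta(e^u)$ is nonincreasing and satisfies $f(u)-f(u+\ln2)\le d\ln5$. With $h=\ln(1+\rho)\le\rho$, we have for every $v$
$$\int_v^{v+\ln2}\bigl(f(u-h)-f(u)\bigr)\,du=\int_{v-h}^{v}\bigl(f(u)-f(u+\ln2)\bigr)\,du\le\rho d\ln5.$$
The first integrand is nonnegative. So it exceeds $\ln 2$ on at most a fraction $\rho d\ln5/(\ln2)^2\le\gamma$ of the interval.

(c) Apply Theorem 1 to the balls of radius $Eps$ centered at lattice points. ♦

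## 5. Limits on Performance

In this section, $Eps=1$, all labels are equal, $MinPts$ is arbitrary, and $d$ is sufficiently large. In Theorems 3–5, *Select* chooses uniformly among the unretrieved points, as in DBRS. These theorems apply to every complete randomized method whose queries have arbitrary centers and radius at most $1+\rho$.

### 5.1 DBRS and Deterministic Methods

Euclidean space contains $2^{\Omega(d)}$ unit vectors with mutual distances greater than $1.3$, as a random choice shows. Place $MinPts$ points at each of these vectors and one point at the origin. The origin alone is a skeleton. With probability at least $1/2$, DBRS first picks another point, which classifies the origin. It must then query at every one of the unit vectors. Enlarging its radius to $1.3$ does not help.

Theorem 1 also requires randomness. Take $\Delta$ regions such that each nonempty subfamily has a location lying in exactly its regions. Against a deterministic method, answer each query using only previously selected points. Answer each *Select* with a new point lying in exactly the unqueried regions. After $\Delta-1$ operations, add one more such point. All answers are consistent with the resulting dataset, and one region covers it, but the method needs at least $\Delta$ operations.

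### 5.2 The Maximum Norm

**Theorem 3** In the maximum norm, for $0\le\rho\le1/16$, every method needs
$$\Omega\bigl(\min\{d\log(1/\rho),\,2^{d/2}\}\bigr)$$
expected operations on some dataset with one skeletal point and no noise.

**Proof:** Put $J=\lfloor\log_4(1/(4\rho))\rfloor$, with $J=\infty$ if $\rho=0$, and put $T=\min\{dJ,\lfloor2^{d/2}\rfloor\}$. Choose independent uniform signs $\sigma_1,\dots,\sigma_T$. Step $t$ uses the coordinate $i\equiv t \pmod d$ and the scale $\varepsilon_t=4^{-\lceil t/d\rceil}$.

Start from $c_0=x_0=0$ and put $c_t=c_{t-1}+\sigma_t\varepsilon_te_i$. Obtain $x_t$ from $x_{t-1}$ by setting coordinate $i$ to
$$(c_{t-1})_i+\sigma_t(1+\varepsilon_t/2).\tag{4}$$
Later steps change coordinate $i$ of $c_t$ by at most $\varepsilon_t/3$ in total, and $\|c_T\|\le1/3$. Hence every $x_t$ is within distance 1 of $c_T$.

The dataset has a fixed base, consisting of $MinPts$ copies of every possible value of $c_T$. Let $n_0$ be the size of the base. Add $n_0(4T)^{T+1-t}$ copies of $x_t$ for $1\le t\le T$. Then $c_T$ is a core point whose neighborhood is the whole dataset.

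Say that a query *passes* step $t$ if its interval in coordinate $i$ contains the value (4). The two possible values are $2+\varepsilon_t>2(1+\rho)$ apart. So, given the earlier signs, a fixed query passes with probability at most $1/2$. A query containing $x_t$ must pass every step from $\max\{1,t-d+1\}$ to $t$.

We simulate the first $q=\lfloor T/20\rfloor$ operations while revealing only a prefix $\sigma_1,\dots,\sigma_h$, starting with $h=0$.

- For a query, advance $h$ to the first later step that the query fails, or to $T$ if there is none. Report the base points in the query and the copies of those $x_t$ with $t\le h$ that it contains.
- For *Select*, advance $h$ by one and return a copy of the first $x_t$ that no query has reported.

The unrevealed signs remain uniform, and $h$ advances by at most 2 per operation in expectation. So $h$ reaches $T$ with probability at most $1/10$.

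While $h<T$, a simulated query answer is wrong only if the query contains some $x_t$ with $t>h$. Since the query fails step $h$, this requires it to pass $d$ unrevealed steps. The probability that this ever happens is at most $qT2^{-d}\le1/20$.

At a call to *Select*, at least half of the copies of the first unreported $x_t$ remain. All other unretrieved points number at most $2n_0(4T)^{T-t}$. So the real answer differs from the simulated one with probability at most $1/T$, which totals at most $1/20$ over all calls.

With probability at least $4/5$, therefore, the copies of $x_T$ are unretrieved after $q$ operations. Some choice of signs thus gives expected cost $\Omega(T)$. ♦

The case $\rho=0$ shows that the exceptional set in Theorem 2(b) cannot be removed for general norms.

### 5.3 The Euclidean Norm

**Theorem 4** In the Euclidean norm, for $0\le\rho\le1/d$, every method needs $\Omega(d/\log d)$ expected operations on some dataset with one skeletal point and no noise.

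**Proof:** Put $T=\lfloor d/(200\ln d)\rfloor$ and $r^2=1+1/(2T)$. Choose $u_1,\dots,u_T$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and let $\bar u$ be their mean. The dataset consists of the points $ru_t$, together with $MinPts$ copies of every point of norm at most $1/2$ in the lattice $\frac{r}{T\sqrt d}\mathbb Z^d$.

By Hoeffding's inequality, $|T\langle u_t,\bar u\rangle-1|\le1/6$ for all $t$, except with probability at most $2Te^{-d/(72T)}=o(1)$. On this event, averaging over $t$ gives $T|\bar u|^2\le7/6$, and so $|u_t-\bar u|^2\le1-1/(2T)$. Then $r\bar u$ is one of the lattice points, and its neighborhood is the whole dataset.

Put $\eta=r^2-(1+\rho)^2\ge1/(4T)$. A query centered at $z$ contains $ru_t$ only if
$$2r\langle u_t,z\rangle\ge\eta+|z|^2\ge2\sqrt\eta\,|z|.$$
This is impossible for $z=0$. For any other fixed $z$, its probability is at most $e^{-d\eta/(2r^2)}\le d^{-12}$.

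Simulate the method by omitting from each query answer those $ru_t$ that have not been selected. Each simulated query is independent of these points. So the real and simulated runs agree for the first $T$ operations, except with probability at most $T^2d^{-12}$. The simulated run needs $T$ selections. Thus, with probability $1-o(1)$, the dataset has one skeletal point and no noise, and the cost is at least $T$. Averaging gives a fixed dataset. ♦

### 5.4 Arbitrary Norms

When the covering balls may have arbitrary centers, as Theorem 2(a) allows, a linear factor is necessary in every norm.

**Theorem 5** In any norm, for $0\le\rho\le1/d$ and all sufficiently large $k$, every method needs $\Omega(dk)$ expected operations on some dataset covered by $2k$ unit balls. The implied constant is absolute.

The proof is in the Appendix.

## 6. Conclusion

With queries of radius $(1+\rho)Eps$ and arbitrary centers, $O(d\log(1/\rho))$ database operations per skeletal point and $O(1)$ per noise point suffice for exact clustering, however dense the clusters are. In the maximum norm this is optimal over the range given by Theorem 3. In Euclidean space with $\rho=1/d$, the optimal overhead per skeletal point is $d^{1+o(1)}$, whereas that of DBRS is exponential.

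Three questions remain. We do not know whether a nearly linear overhead holds in Euclidean space at every radius when $\rho=0$. The Euclidean upper and lower bounds differ by logarithmic factors. Finally, the direct way to draw from $\pi$ takes exponential time, so a practical method would need a cheaper substitute for that step.

## Appendix

We prove Theorem 5 by planting groups of $\Theta(d)$ points in unit balls and comparing the result, in relative entropy, with independent uniform points. Let $K$ be the unit ball, with coordinates scaled so that $\mathrm{vol}(K)=1$. Put $\varphi(y)=\mathrm{vol}(K\cap(K+y))$, so that $\int\varphi=1$.

**Lemma A1** For large $d$ and every $j\ge2$, we have $\int\varphi^j\le j^{-d/5}$.

**Proof:** Riesz's rearrangement inequality [19] states that, for nonnegative functions, $\int f_1\,(f_2*f_3)$ does not decrease when each function is replaced by its symmetric decreasing rearrangement. Since $\varphi=1_K*1_K$, duality shows that $\int\varphi^j$ is largest when $K$ is a Euclidean ball. Let $r$ be the radius of that ball, so $(\pi r^2)^{d/2}=\Gamma(d/2+1)$.

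The intersection of two such balls at distance $|y|\le 2r$ lies in a ball of radius $\sqrt{r^2-|y|^2/4}$. So $\varphi(y)\le e^{-d|y|^2/(8r^2)}$. Integration and Stirling's formula give
$$\int\varphi^j\le\Bigl(\frac{8}{jd}\Bigr)^{d/2}\Gamma(d/2+1)\le2\sqrt d\,\Bigl(\frac4{ej}\Bigr)^{d/2}.$$
Finally, $4/(ej)\le j^{-0.44}$ for $j\ge2$. ♦

**Proof of Theorem 5:** Put $T=\lfloor d/10\rfloor$ and $N=kT$. Take a cube of volume $N$, viewed as a torus, with $k$ large enough that $2K$ embeds in it. We compare two distributions of $N$ numbered points.

- Under $P$, the points are independent and uniform.
- Under $Q$, their numbers are divided uniformly at random into $k$ labeled groups of size $T$. Each group gets an independent uniform center $c$, and its points are independent and uniform in $c+K$.

*The relative entropy is at most $3N$.* For a set $G$ of $T$ points, let $v(G)=\mathrm{vol}\{c:G\subseteq c+K\}$. Summing over ordered partitions into groups, and using $N!\ge(N/e)^N$,
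$$\frac{dQ}{dP}=\frac{(T!)^k}{N!}\sum_{(G_1,\dots,G_k)}\prod_{i=1}^kN^{T-1}v(G_i)\le e^N\Bigl(\frac{T!}{N}\sum_{|G|=T}v(G)\Bigr)^k.$$
Let $n(c)$ be the number of points in $c+K$. The expression in the last parentheses is the average over $c$ of $T!\binom{n(c)}T$, and $T!\binom{n(c)}T\le(1+T)^{n(c)}$.

For $2\le j\le T$, Lemma A1 gives $\binom TjT^j\int\varphi^j\le T^{2j}j^{-2T}\le1$. The groups are independent, so
$$E_Q(1+T)^{n(c)}=\Bigl(1+\frac1N\int\bigl((1+T\varphi)^T-1\bigr)\Bigr)^k\le\Bigl(1+\frac{T^2+T}{N}\Bigr)^k\le e^{T+1}.$$
By Jensen's inequality, $\mathrm{KL}(Q\|P)\le N+k(T+1)\le3N$.

*Independent points are expensive to retrieve.* Now regard the cube as a subset of $\mathbb R^d$. A query has volume at most $(1+1/d)^d\le e$. Let $\mathcal E$ be the event that all points are retrieved within $q=\lfloor e^{-12}N/2\rfloor$ operations.

Under $P$, given the history, the unretrieved points are independent and uniform in the unqueried part of the cube. During the first $q$ operations, this part has volume at least $N/2$. So the number $X$ of new points returned by a query is dominated by a binomial variable of mean $2e$, and $E[e^{11X}]\le\exp(2e^{12})$. The same bound holds for *Select*, where $X\le1$. By Markov's inequality,
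$$P(\mathcal E)\le\exp(-11N+2e^{12}q)\le e^{-10N}.$$

*Planted points are also expensive.* The data-processing inequality for relative entropy gives
$$Q(\mathcal E)\le\frac{\mathrm{KL}(Q\|P)+\ln2}{10N}\le0.4.$$
Under $Q$, a group is covered by one ball in $\mathbb R^d$ unless its ball crosses the boundary of the cube, in which case $T$ balls suffice. The probability that a given ball crosses tends to 0 as $k\to\infty$. So, for large $k$, the dataset is covered by $2k$ balls with probability at least $0.9$.

With probability at least $1/2$, the dataset is so covered and the method needs more than $q$ operations. Some such dataset therefore has expected cost at least $q/2=\Omega(dk)$. ♦
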